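# ON THE REPAIR OF NON-CONSISTENT DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A repair of a density estimate on a class $\mathcal F$ is an estimate that is strongly $L_1$-consistent for every density and that, for densities in $\mathcal F$, almost surely equals the given estimate from some sample size on. We show that an estimate symmetric in the data has a repair on $\mathcal F$ if and only if some consistently estimable functional is finite on $\mathcal F$ and infinite wherever the estimate is not strongly consistent. Thus the finiteness of $\int f^2$, which cannot be tested, need not be tested. An explicit truncation repairs Chiu's bandwidth selector, and $L_2$ cross-validation with the normal kernel, on all square integrable densities. We find the exact class on which this cross-validation is consistent, and show that it has no repair on that whole class. We also show that every kernel estimate with $L_1$-bounded kernels that obeys a uniform $L_2$ oracle inequality is non-consistent outside a meager set of densities.

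KEYWORDS AND PHRASES. Density estimation, kernel estimate, universal consistency, bandwidth selection, cross-validation, discernibility, Baire category.

2020 MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07. Secondary 62G20.

## Introduction.

We ask when an estimate that fails for some densities can be made consistent for all of them, while being left alone on the densities it was designed for. Let $X_1,X_2,\ldots$ be i.i.d. with density $f$ on the real line. Write $\varphi$ for the characteristic function of $f$ and $\varphi_n$ for its empirical version. The kernel estimate is

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=\frac1hK\Big(\frac xh\Big).$$

Unless we say otherwise, $K$ is the standard normal density, and $R=\int K^2$.

Two data-based bandwidths will serve as examples. The cross-validated bandwidth (Rudemo, 1982; Bowman, 1984) is the largest minimizer over all $h>0$ of

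$$CV(h)=\int f_{nh}^2-\frac2{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

For distinct data, $CV(h)$ tends to $\infty$ as $h\to0$, and to $0$ from below as $h\to\infty$. The minimum is therefore attained and negative. The bandwidth of Chiu (1991) is $(\kappa/(nC_n))^{1/5}$, where $\kappa$ depends only upon the kernel and

$$C_n=\frac1\pi\int_0^\Lambda t^4\big(|\varphi_n(t)|^2-1/n\big)\,dt,\qquad \Lambda=\inf\{t>0:|\varphi_n(t)|^2\le3/n\}.$$

Devroye (1989, 1994) showed that each method is non-consistent for certain densities with $\int f^2=\infty$. In the second paper he suggested that most $L_2$-based methods have this defect, and asked whether one ought to test for $\int f^2<\infty$ before using them. The following is known.

A. No such test exists: no rule decides whether $\int f^2<\infty$ with almost surely finitely many errors for every $f$ (Devroye and Lugosi, 2002). Topological criteria for such questions go back to Le Cam and Schwartz (1960). Dembo and Peres (1994) proved that two classes of densities in $L_p$, $p>1$, can be told apart in this sense exactly when they lie in disjoint $F_\sigma$ sets for convergence in distribution. See Boeken, Skapinakis, Genin and Mooij (2026) for recent work.

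B. Functionals of this type can still be bounded from below by the data (Donoho, 1988).

C. One can abandon the $L_2$ methods. For suitable kernels, the selector of Devroye and Lugosi (1996) comes asymptotically within a factor 3 of the best expected $L_1$ error for all densities. One then loses the theorems that recommend the $L_2$ methods, such as the optimality theorem of Stone (1984) for bounded densities and the root-$n$ relative rate of Chiu (1991) for smooth ones.

D. One can confine the bandwidth to a deterministic interval. For any kernel that is a density, any $f$ and any data-based $H$,

$$H\to0\ \text{ and }\ nH\to\infty\ \text{ a.s.}\quad\Longrightarrow\quad\int|f_{nH}-f|\to0\ \text{ a.s.}\tag{1}$$

(Devroye and Györfi, 1985, Chapter 6). We will see, however, that every deterministic floor that forces $nH\to\infty$ keeps interfering with cross-validation for some square integrable $f$.

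Let $\mathcal D$ be the set of all densities, a complete metric space under the $L_1$ distance. An *estimate* $g$ is a sequence of measurable $L_1$-valued functions $g_n$ of $X_1,\ldots,X_n$. It is *symmetric* if no $g_n$ depends upon the order of the data. It is *consistent* at $f$ if $\|g_n-f\|_1\to0$ almost surely, and *weakly consistent* if this holds in probability. We write $\mathcal C(g)$ for the set of densities at which $g$ is consistent. A *repair* of $g$ on $\mathcal F$ is an estimate $g^*$ such that

$$\mathcal C(g^*)=\mathcal D,\qquad \mathbb P_f\{g_n^*=g_n\text{ for all large }n\}=1\quad\text{for all }f\in\mathcal F.$$

On $\mathcal F$, a repair inherits every almost sure limit theorem and every limit law of $g$.

The main result, Theorem 4, gives a necessary and sufficient condition for a symmetric estimate to have a repair on an arbitrary class. Theorems 2 and 3 come first and show how much there is to repair. The former finds all densities for which cross-validation is consistent. The latter shows that, for kernel estimates with $L_1$-bounded kernels, a uniform $L_2$ guarantee forces non-consistency. Theorems 5 and 6 then answer Devroye's question.

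We will use without comment that the expectation of a bounded function of $X_1,\ldots,X_n$ is continuous in $f\in\mathcal D$.

## An inequality for smoothed empirical spectra.

We must control $|\varphi_n|^2$ at the level $1/n$, which is below the reach of uniform bounds for $|\varphi_n-\varphi|$. Averages over $t$ will do. Put

$$U_n(h)=\frac1{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j),\qquad V_n(h)=\frac1n\sum_{i=1}^n(K_h*f)(X_i).$$

Both have mean

$$u(h)=\frac1\pi\int_0^\infty|\varphi(t)|^2e^{-h^2t^2/2}\,dt,$$

and Fourier inversion gives

$$\Big(1-\frac1n\Big)U_n(h)=\frac1\pi\int_0^\infty\big(|\varphi_n(t)|^2-1/n\big)e^{-h^2t^2/2}\,dt.\tag{2}$$

The function $u$ is decreasing. The functions $hu(h)$, $hU_n(h)$ and $hV_n(h)$ are nondecreasing, because $K(x/h)$ is nondecreasing in $h$. Let $G_n$ be the event that

$$\max\big(|U_n(h)-u(h)|,\ |V_n(h)-u(h)|\big)\le4n^{-1/10}(1+u(h))\quad\text{for all }h\ge n^{-6/5}.$$

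THEOREM 1. *There is a universal constant $c$ such that, for every density and every $N\ge2$,*

$$\mathbb P\{G_n\text{ fails for some }n\in[N,2N]\}\le cN^{-1/10}\log N.$$

*In particular, $G_n$ holds almost surely for all large $n$.*

PROOF. Since $K_h=K_{h/\sqrt2}*K_{h/\sqrt2}$, the Cauchy–Schwarz inequality gives

$$\|K_h*f\|_\infty\le\|K_{h/\sqrt2}\|_2\,\|K_{h/\sqrt2}*f\|_2=\sqrt{K_h(0)u(h)}\le\sqrt{u(h)/h}.$$

Hence $\mathbb E(K_h*f)^2(X_1)\le u(h)^{3/2}h^{-1/2}$. Also $\mathbb EK_h^2(X_1-X_2)\le u(h)/h$. By the variance formula for $U$-statistics, if $h\ge(2N)^{-6/5}$, then

$$\operatorname{Var}U_N(h)\le\frac{4u(h)^{3/2}}{N\sqrt h}+\frac{4u(h)}{N^2h}\le16N^{-2/5}(1+u(h))^2.$$

The sequence $U_n(h)$ is a reverse martingale in $n$ (for both facts, see Serfling, 1980, Chapter 5). With $\delta=N^{-1/10}$, Doob's inequality yields

$$\mathbb P\Big\{\sup_{n\ge N}|U_n(h)-u(h)|>\delta(1+u(h))\Big\}\le16N^{-1/5}.$$

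Apply this at the points $h_i=(2N)^{-6/5}(1+\delta)^i$, $i\ge0$, up to the first one that exceeds $N$. There are $O(N^{1/10}\log N)$ of them, so the total probability of an exception is $O(N^{-1/10}\log N)$.

Suppose that there is no exception, and let $h_i\le h\le h_{i+1}$. By monotonicity,

$$U_n(h)\le(1+\delta)U_n(h_{i+1})\le u(h)+3\delta(1+u(h)),$$

$$U_n(h)\ge\frac{U_n(h_i)}{1+\delta}\ge\frac{(1-\delta)u(h)-\delta}{1+\delta}\ge u(h)-2\delta(1+u(h)).$$

For $h\ge N$, both $U_n(h)$ and $u(h)$ lie in $[0,1/N]$. Finally, $3\delta\le4n^{-1/10}$ when $n\le2N$.

The same argument applies to the sample mean $V_n(h)$, whose variance obeys the same bound. The last assertion follows from the Borel–Cantelli lemma along $N=2^k$. □

## The reach of two $L_2$ methods.

Define

$$a(T)=\int_T^{2T}|\varphi(t)|^2\,dt,\qquad\mathcal B=\Big\{f\in\mathcal D:\lim_{T\to\infty}a(T)=0\Big\}.$$

Every square integrable density is in $\mathcal B$.

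THEOREM 2. *Let $H$ be the cross-validated bandwidth for the normal kernel.*

(i) *If $f\in\mathcal B$, then $H\to0$ and $nH\to\infty$ almost surely, so that $f_{nH}$ is consistent. The same holds for Chiu's bandwidth.*

(ii) *If $f\notin\mathcal B$, then the cross-validated estimate satisfies, for some $\epsilon>0$,*

$$\limsup_{n\to\infty}\mathbb P\Big\{\int|f_{nH}-f|>\epsilon\Big\}=1.$$

TWO EXAMPLES. A gamma density with shape $\alpha$ has $|\varphi(t)|^2=(1+t^2)^{-\alpha}$, so cross-validation is consistent exactly when $\alpha>1/2$. In particular, it fails for the square of a standard normal random variable.

By Pólya's criterion, $\varphi(t)=\big(e/((|t|+e)\log(|t|+e))\big)^{1/2}$ is the characteristic function of a density. This density is in $\mathcal B$ although $\int f^2=\infty$.

PROOF. The function

$$m(h)=u(h\sqrt2)-2u(h)=\frac1\pi\int_0^\infty|\varphi(t)|^2\Big(\big(1-e^{-h^2t^2/2}\big)^2-1\Big)dt$$

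is strictly increasing. Since $CV(h)=R/(nh)+(1-1/n)U_n(h\sqrt2)-2U_n(h)$, we have on $G_n$

$$\Big|CV(h)-\frac R{nh}-m(h)\Big|\le13n^{-1/10}(1+u(h)),\qquad h\ge n^{-6/5}.\tag{3}$$

For $h<h_1=n^{-6/5}$, still on $G_n$,

$$h\,CV(h)\ge R/n-2h_1U_n(h_1)\ge R/n-10h_1(1+u(h_1)).$$

As the minimum of $CV$ is negative,

$$H\ge n^{-6/5}\text{ on }G_n,\quad\text{provided that }10\big(1+u(n^{-6/5})\big)\le Rn^{1/5}.\tag{4}$$

*Part* (i) *for cross-validation.* Let $f\in\mathcal B$, so that $a$ is bounded. Put $\omega(s)=e^{-s^2/2}-e^{-2s^2}$. For $s>0$, this is positive and at most a constant times $\min(s^2,s^{-2})$. By dominated convergence, as $h\to0$,

$$u(h)-u(2h)=\frac1\pi\int_0^\infty|\varphi(t)|^2\omega(ht)\,dt\le\text{const}\sum_{j\in\mathbb Z}4^{-|j|}a(2^j/h)\to0.$$

Thus $\Delta(h)=\sup_{s\le h}(u(s)-u(2s))\to0$ and $u(h)=O(\log(1/h))$. It follows that (4) applies for large $n$, and that the right side of (3) is at most some $e_n\to0$, uniformly in $h\ge n^{-6/5}$. Moreover, for $h\le h'$,

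$$m(h')-m(h)\le2\big(u(h)-u(h')\big)\le2\lceil\log_2(h'/h)\rceil\Delta(h')\le2\Delta(h')h'/h.$$

Fix $M\ge1$ and take $h'=2M/n$. On $G_n$, for $n$ large and $n^{-6/5}\le h\le M/n$,

$$CV(h)-CV(h')\ge\frac{R/2-4M\Delta(h')}{nh}-2e_n\ge\frac R{4M}-2e_n>0.$$

Hence $nH>M$ for all large $n$, almost surely.

Next fix $\epsilon>0$. On $G_n$, we have $\inf_{h\ge\epsilon}CV(h)\ge m(\epsilon)-e_n$, while $CV(\epsilon/2)\le m(\epsilon/2)+o(1)$. Hence $H<\epsilon$ for all large $n$, almost surely. Consistency follows from (1).

*Part* (i) *for Chiu's bandwidth.* Let $\Omega=\int_0^\infty\omega$, and choose $r$ with $\int_0^r\omega\ge2\Omega/3$. Fix $M\ge1$ and put $h=M/n$. By (2), Theorem 1 and the above bounds on $u$,

$$\int_0^\infty|\varphi_n(t)|^2\omega(ht)\,dt=\frac\Omega M+\pi\Big(1-\frac1n\Big)\big(U_n(h)-U_n(2h)\big)\to\frac\Omega M\quad\text{a.s.}$$

If $\Lambda\ge r/h$, the left side is at least $(3/n)(2\Omega/(3h))=2\Omega/M$. Therefore $\Lambda<r/h$ for all large $n$. With $b=\sup_{0<s\le r}s^4/\omega(s)<\infty$, we then have

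$$C_n\le\frac b{\pi h^4}\int_0^\infty|\varphi_n(t)|^2\omega(ht)\,dt=\frac{b\,\Omega+o(1)}{\pi M^5}\,n^4.$$

As $M$ is arbitrary, $C_n/n^4\to0$ almost surely. This says that $n$ times Chiu's bandwidth tends to infinity.

On the other hand, $\varphi_n\to\varphi$ uniformly on compact sets almost surely, so $|\varphi_n|\ge1/2$ on a fixed interval $[0,t_0]$ for all large $n$. Since the integrand of $C_n$ is nonnegative, $\liminf C_n>0$. Hence the bandwidth tends to zero.

*Part* (ii). For every density, $m(h)-m(h/2)\ge c_0a(1/h)$, where

$$c_0=\frac1\pi\min_{1\le s\le2}\Big(\big(1-e^{-s^2/2}\big)^2-\big(1-e^{-s^2/8}\big)^2\Big)>0.$$

Use (3) to compare $CV(h/2)$ with $CV(h')$ for all $h'\ge h$. If $h/2\ge n^{-6/5}$, we obtain

$$H<h\text{ on }G_n,\quad\text{provided that }c_0a(1/h)>\frac{2R}{nh}+26n^{-1/10}\big(1+u(h/2)\big).\tag{5}$$

Let $f\notin\mathcal B$ and $a_j=a(2^j)$, so that $\limsup a_j>0$. We claim that, for some $\eta>0$, there is an infinite set of indices $j$ along which $a_j\ge\eta$ and $u(2^{-j-1})=O(ja_j)$. Note that

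$$\pi u(2^{-j-1})\le1+\sum_{i\ge0}a_i\exp(-4^{i-j}/8).$$

If the $a_i$ are bounded, the claim follows at once. If not, there are arbitrarily large $j_0$ with $a_{j_0}=\max_{0\le i\le j_0}a_i\ge1$. Let $j$ maximize $4^{-i}a_i$ over $i\ge j_0$; a maximizer exists because $a_i\le2^i$. Then $a_i\le a_j$ for $i\le j$, and $a_i\le4^{i-j}a_j$ for $i>j$. This proves the claim.

Choose an integer $A\ge4R/(c_0\eta)$. For large $j$ in our set, the condition in (5) holds with $h=2^{-j}$ and $n=A2^j$. Thus $\mathbb P\{nH<A\}\to1$ along these $n$.

It remains to bound the error from below. For $r>0$, let $D_n$ be the set of points at distance more than $rA/n$ from all the data, and let $Z_n=\int_{D_n}\min(f,1)$. By Lebesgue's differentiation theorem and dominated convergence,

$$\mathbb EZ_n\to z(r)=\int\min(f,1)\,e^{-2rAf}.$$

Changing one observation changes $Z_n$ by at most $2rA/n$. Hence $\operatorname{Var}Z_n=O(1/n)$, and $Z_n\to z(r)$ in probability. When $nH<A$, the estimate puts mass at most $e^{-r^2/2}$ on $D_n$, so that

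$$\int|f_{nH}-f|\ge Z_n-e^{-r^2/2}.$$

Finally, $z(r)\ge c_1e^{-c_2r}$ for some $c_1,c_2>0$, as is seen by integrating over a set on which $f$ is positive and bounded. For large $r$ we therefore have $z(r)>e^{-r^2/2}$, and (ii) follows. □

## Non-consistency is the rule.

The failure is not a peculiarity of one criterion. It follows from doing well in $L_2$, even if the shape of the kernel is also chosen from the data. For square integrable $f$, let

$$\rho_n(f)=\inf_{h>0}\mathbb E\int(f_{nh}-f)^2.$$

THEOREM 3. *Let $g_n(x)=(1/n)\sum_{i=1}^nK_n(x-X_i)$, where $K_n$ may depend upon the data in any measurable way, subject to $\int|K_n|\le L$ for a constant $L$. Assume that there are numbers $A_n=o(n^{4/5})$ such that, for every $\delta>0$,*

$$\sup_{f\in\mathcal D\cap L_2}\mathbb P_f\Big\{\int(g_n-f)^2>A_n\rho_n(f)+\delta\int f^2\Big\}\to0.\tag{6}$$

*Then the densities at which $g$ is weakly consistent form a meager subset of $\mathcal D$.*

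AN EXAMPLE. Cross-validation satisfies (6) with $A_n=1$. By scaling, assume that $\int f^2=1$, so that $u\le1$. Put $\ell(h)=R/(nh)+m(h)+1$. This differs from $\mathbb E\int(f_{nh}-f)^2$ by at most $1/n$. Since $\ell(h)\ge R/(nh)$ and $\ell(h)\to1$ as $h\to\infty$, values $h<n^{-6/5}$ do not affect $\inf\ell$ when $n$ is large. By (4), they are not selected on $G_n$ either.

For the other values of $h$, both $CV(h)+1$ and

$$\int(f_{nh}-f)^2=\frac R{nh}+\Big(1-\frac1n\Big)U_n(h\sqrt2)-2V_n(h)+1$$

are within $26n^{-1/10}$ of $\ell(h)$ on $G_n$. Thus $\int(f_{nH}-f)^2\le\rho_n(f)+79n^{-1/10}$ on $G_n$, and Theorem 1 gives (6).

RELATED IDEAS. It is well known that tied observations can drive cross-validation to $h=0$ (Silverman, 1986, Section 3.4.3). The proof combines that effect with a category argument. Freedman (1965) used category to show that Bayes estimates are typically non-consistent.

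PROOF. We may assume that $L\ge1$. The sets

$$F_N=\big\{f:\mathbb E_f\min(1,\|g_n-f\|_1)\le1/100\text{ for all }n\ge N\big\}$$

are closed, and they cover the set on which $g$ is weakly consistent. Suppose that this set is not meager. Then some $F_N$ has an interior point $f_0$, which we may take smooth and of compact support. Choose $0<\epsilon\le1/(100L)$ such that $(1-\epsilon)f_0+\epsilon q\in F_N$ for every density $q$.

Now fix a smooth density $q$ supported on $[0,1]$, and put

$$f(x)=(1-\epsilon)f_0(x)+\frac\epsilon wq\Big(\frac xw\Big).$$

We first take $n\ge\max(N,6L/\epsilon)$ large, and then $w$ small. Let $I$ be the set of indices of the observations drawn from the second component. Each of the following events has probability at least $9/10$:

(a) $\|g_n-f\|_1\le1/10$;

(b) $|I|\le2\epsilon n$;

(c) the points $X_i$, $i\notin I$, are more than $2w$ apart, and so are the differences $X_i-X_j$ with $i,j\notin I$, $i\ne j$.

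For (a), use Markov's inequality. For (c), note that the numbers in each list are almost surely distinct, and that their law does not depend upon $w$.

Assume that all three events occur. We first show that the kernel has little mass near the origin. Let $J=[-w,w]$, let $\theta=\int_J|K_n|$, and let $D$ be the disjoint union of the intervals $X_i+J$, $i\notin I$. Then

$$\int_D|g_n|\ge\frac1n\sum_{i\notin I}\Big(\theta-\sum_{j\ne i}\int_{X_i-X_j+J}|K_n|\Big)\ge(1-2\epsilon)\theta-\frac Ln-2\epsilon L.$$

Indeed, by (c), the integrals with $j\notin I$ add up to at most $L$, and so do those with any one fixed $j\in I$. For small $w$, we have $\int_Df\le2\epsilon$, so the left side is at most $1/10+2\epsilon$ by (a). Thus $0.98\,\theta\le0.15$, and $\theta\le1/6$.

It follows that the estimate misses the peak. The intervals $[0,w]-X_j$ lie in $J$ for $j\in I$ and are disjoint for $j\notin I$, so

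$$\int_0^w|g_n|\le2\epsilon\theta+\frac Ln\le\frac\epsilon2.$$

As $\int_0^wf\ge\epsilon$, the Cauchy–Schwarz inequality gives

$$\mathbb P_f\Big\{\int(g_n-f)^2\ge\frac{\epsilon^2}{4w}\Big\}\ge\frac7{10}.$$

On the other hand, for small $w$, we have $\int f^2\le2\epsilon^2\int q^2/w$ and $\|f''\|_2\le2w^{-5/2}\|q''\|_2$. With $h=wn^{-1/5}$, the usual bounds on variance and bias yield

$$\rho_n(f)\le\frac R{nh}+\frac{h^4}4\|f''\|_2^2\le\frac{R+\|q''\|_2^2}{w\,n^{4/5}}.$$

If $\delta=1/(16\int q^2)$ and $n$ is large, then $A_n\rho_n(f)+\delta\int f^2<\epsilon^2/(4w)$. This contradicts (6). □

## The main result.

A functional $\Gamma:\mathcal D\to[0,\infty]$ is *estimable* if there are finite nonnegative statistics $\Gamma_n=\Gamma_n(X_1,\ldots,X_n)$ such that $\Gamma_n\to\Gamma(f)$ almost surely for every $f$. The limit may be infinite.

A *polynomial* is a functional of the form $\theta(f)=\mathbb E_f\psi(X_1,\ldots,X_r)$ with $\psi$ bounded and measurable. Sums and products of polynomials are polynomials; for products, use disjoint blocks of observations.

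THEOREM 4. *Let $g$ be a symmetric estimate and let $\mathcal F$ be any class of densities. The following are equivalent.*

(i) *The estimate $g$ has a repair on $\mathcal F$.*

(ii) *There is an estimable functional $\Gamma$ such that*

$$\mathcal F\subseteq\{f:\Gamma(f)<\infty\}\subseteq\mathcal C(g).$$

(iii) *These inclusions hold for some $\Gamma\ge0$ that is the supremum of countably many polynomials.*

*They are implied by the next condition. They are equivalent to it if every member of $\mathcal F$ is in $L_p$ for some $p>1$.*

(iv) *There are classes $F_1,F_2,\ldots$, each closed in $\mathcal D$ under convergence in distribution, such that $\mathcal F\subseteq\bigcup_kF_k\subseteq\mathcal C(g)$.*

*Symmetry is not needed to obtain* (i) *from any of the other conditions.*

EXAMPLES. The functionals $\|f\|_p$ for $1<p\le\infty$, $\int|x|^sf$ and $\int|t|^s|\varphi|^2$ for $s>0$, and the diameter of the support are all lower semicontinuous under convergence in distribution. Let $\mathcal F$ be the class on which finitely many given functionals of this kind are finite. By (iv), *every* estimate that is consistent on $\mathcal F$ has a repair on $\mathcal F$. For instance, likelihood cross-validation, with the kernels of Chow, Geman and Wu (1983), has a repair on the bounded densities of compact support, for which they proved consistency.

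TESTS. Membership of $\mathcal F$ can be decided with finitely many errors if and only if both $\mathcal F$ and its complement have the form $\{\Gamma<\infty\}$ with $\Gamma$ estimable. Given two such functionals, compare their estimates. Given a test, take $n$ times the indicator of each verdict. A repair needs only one of the two functionals. This is why an assumption that cannot be tested can still be removed.

OTHER MODES OF CONVERGENCE. If $g$ is only weakly consistent on $\{\Gamma<\infty\}$, construction (7) below gives an estimate that is weakly consistent for all densities and equals $g_n$ with probability tending to one when $\Gamma(f)<\infty$. We do not claim a converse in this mode.

OTHER PROBLEMS. The equivalence of (i)–(iii) uses only the triangle inequality and the existence of one estimate that is consistent everywhere. It therefore holds for i.i.d. data from any family of distributions, and for any parameter in a separable metric space that has such an estimate. The two steps involving (iv) adapt arguments of Dembo and Peres (1994). Polynomials are the functionals that underlie the criterion of Le Cam and Schwartz (1960).

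PROOF. (ii) *implies* (i). Let $\tilde f_n$ be the kernel estimate with $h=n^{-1/5}$, which is consistent for every density by (1). Put

$$g_n^*=\begin{cases}g_n&\text{if }(1+\Gamma_n)\,\|g_n-\tilde f_n\|_1\le1,\\ \tilde f_n&\text{otherwise.}\end{cases}\tag{7}$$

If $\Gamma(f)<\infty$, then $f\in\mathcal C(g)$. Almost surely, $\|g_n-\tilde f_n\|_1\to0$ while $\Gamma_n$ stays bounded. Thus $g_n^*=g_n$ for all large $n$, and $g^*$ is consistent at $f$.

If $\Gamma(f)=\infty$, then $\|g_n^*-\tilde f_n\|_1\le1/(1+\Gamma_n)\to0$ almost surely, and $g^*$ is again consistent. In this case the rule may switch between the two estimates forever, but this does no harm.

(i) *implies* (iii). Let $g^*$ be a repair. For $N\le k$, define the polynomials

$$p_{N,k}(f)=\mathbb P_f\{g_n^*=g_n\text{ for }N\le n\le k\},\qquad\theta_k=\sum_{N=1}^k(1-p_{N,k})^N.$$

As $k\to\infty$, $p_{N,k}(f)$ decreases to $p_N(f)=\mathbb P_f\{g_n^*=g_n\text{ for all }n\ge N\}$. By monotone convergence,

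$$\Gamma\stackrel{\rm def}{=}\sup_k\theta_k=\sum_{N=1}^\infty(1-p_N)^N.$$

Since $p_N$ is nondecreasing in $N$, the series converges exactly when some $p_N(f)$ is positive. This is so for $f\in\mathcal F$, because then $p_N(f)\to1$.

Conversely, suppose that $p_N(f)>0$. Since $g^*$ is consistent at $f$, the event $\{\|g_n-f\|_1\to0\}$ has positive probability. As $g$ is symmetric, this event is invariant under finite permutations of the data. By the zero-one law of Hewitt and Savage (1955), it has probability one. Thus $f\in\mathcal C(g)$.

(iii) *implies* (ii). Let $\Gamma=\sup_j\theta_j$, where $\theta_j(f)=\mathbb E_f\psi_j(X_1,\ldots,X_{r_j})$ and $|\psi_j|\le b_j$. Let $J_n$ be the set of $j\le n$ with $r_j\le n^{1/4}$ and $b_j\le n^{1/8}$. For $j\in J_n$, let $\hat\theta_j$ be the average of $\psi_j$ over $\lfloor n/r_j\rfloor$ disjoint blocks of the sample. The inequality of Hoeffding (1963) gives

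$$\mathbb P\Big\{\max_{j\in J_n}|\hat\theta_j-\theta_j(f)|>\epsilon\Big\}\le2n\,e^{-\epsilon^2\sqrt n/4},$$

which is summable in $n$. Every $j$ is in $J_n$ for all large $n$. Hence $\Gamma_n=\max(0,\max_{j\in J_n}\hat\theta_j)$ tends to $\Gamma(f)$ almost surely.

(iv) *implies* (ii). Let $\Gamma(f)$ be the least $k$ with $f\in F_k$, and $\infty$ if there is none. Let $\Gamma_n$ be the least $k\le n$ such that the empirical distribution is within Kolmogorov distance $n^{-1/3}$ of $F_k$, and $n$ if there is none.

Almost surely, the empirical distribution is within $n^{-1/3}$ of the true one for all large $n$. Thus an index $k$ with $f\in F_k$ qualifies from some $n$ on. An index with $f\notin F_k$ stops qualifying, because $F_k$ is closed and therefore at positive Kolmogorov distance from $f$. Hence $\Gamma_n\to\Gamma(f)$.

(iii) *implies* (iv) *under the integrability condition.* Let

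$$F_k=\{f:\|f\|_{1+1/k}\le k,\ \Gamma(f)\le k\}.$$

These classes lie in $\mathcal C(g)$. They cover $\mathcal F$, since $\|f\|_{p'}\le\max(1,\|f\|_p)$ for $1\le p'\le p$.

To see that $F_k$ is closed, put $p=1+1/k$, and let $f_i\in F_k$ converge in distribution to a density $f$. For each $r$, the product densities $f_i^{\otimes r}$ have $L_p(\mathbb R^r)$ norm at most $k^r$, and they converge to $f^{\otimes r}$ against continuous functions of compact support. They therefore converge weakly in $L_p$, and $\|f\|_p\le k$. In particular, $\int_Q\psi f_i^{\otimes r}\to\int_Q\psi f^{\otimes r}$ for every cube $Q$ and every bounded measurable $\psi$. By tightness, the same holds with $\mathbb R^r$ in place of $Q$. Every polynomial thus converges along the sequence, so $\Gamma(f)\le k$. □

## Repairing a bandwidth.

For bandwidth selectors, the repair can be made without leaving the class of kernel estimates. Let $S_n$ be the interquartile range of the sample, and put

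$$\Gamma_n=\int_0^{n^{1/5}}|\varphi_n(t/S_n)|^2\,dt,\qquad H^*=\min\Big(\max\Big(H,\frac{S_n\Gamma_n}n\Big),\frac{S_n}{\Gamma_n}\Big).$$

Since $\Gamma_n\le n^{1/5}$, the lower limit never exceeds the upper one. If $H$ is invariant under translations and equivariant under changes of scale, so is $H^*$.

THEOREM 5. *Let the kernel be any density. Let $H$ be any data-based bandwidth such that $H\to0$ and $nH\to\infty$ almost surely whenever $\int f^2<\infty$. Then $f_{nH^*}$ is consistent for every density. If $\int f^2<\infty$, then almost surely $H^*=H$ for all large $n$.*

DEVROYE'S QUESTION. By Theorem 2, this applies to Chiu's bandwidth and to cross-validation with the normal kernel. Instead of testing whether $\int f^2$ is finite, it suffices to estimate it and to let the estimate limit the bandwidth. By Theorem 3, the repaired selector cannot retain the uniform property (6).

PROOF. By the Glivenko–Cantelli theorem and the continuity of the distribution function, $0<\liminf S_n\le\limsup S_n<\infty$ almost surely. Let

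$$W_n=\int_0^{n^{1/4}}|\varphi_n(t)-\varphi(t)|^2\,dt.$$

Since $\mathbb E|\varphi_n(t)-\varphi(t)|^4=O(n^{-2})$ uniformly in $t$, we have $\mathbb EW_n^2=O(n^{-3/2})$. Hence $W_n\to0$ almost surely. The limit $T_n=n^{1/5}/S_n$ tends to infinity and is eventually below $n^{1/4}$. By Minkowski's inequality and Plancherel's theorem,

$$\frac{\Gamma_n}{S_n}=\int_0^{T_n}|\varphi_n(t)|^2\,dt\to\pi\int f^2\in(0,\infty]\quad\text{a.s.}$$

If the limit is finite, then $\Gamma_n$ is bounded, so $S_n\Gamma_n/n\le H\le S_n/\Gamma_n$ for all large $n$. If it is infinite, then $H^*\le S_n/\Gamma_n\to0$ and $nH^*\ge S_n\Gamma_n\to\infty$. In both cases (1) applies. □

We close by showing that the floor must depend upon the data, and that no repair can spare all the densities for which cross-validation works.

THEOREM 6. *Let $H$ be the cross-validated bandwidth for the normal kernel.*

(i) *For every sequence of numbers $b_n\to\infty$, there is a square integrable density with $\limsup\mathbb P\{nH<b_n\}>0$.*

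(ii) *No estimate $g^*$ is weakly consistent for all densities and satisfies $\mathbb P_f\{g_n^*\ne f_{nH}\}\to0$ for all $f\in\mathcal B$. In particular, $f_{nH}$ has no repair on $\mathcal B$.*

LARGER CLASSES. By Theorem 4, $f_{nH}$ has a repair on the class where $\sum_{j\ge0}a(2^j)^2<\infty$, which is strictly larger than $\mathcal D\cap L_2$. There is no maximal class on which it has a repair. Indeed, any such class is a proper subset of $\mathcal B$, and one more member of $\mathcal B$ can be added by taking the minimum of two estimable functionals.

PROOF. (i) Suppose that $\mathbb P_f\{nH<b_n\}\to0$ for all $f\in\mathcal D\cap L_2$. This space is complete under $\|\cdot\|_1+\|\cdot\|_2$. By Baire's theorem, there are a ball in it, with center $f_0$, and an $N$ such that $\mathbb P_f\{nH<b_n\}\le1/2$ for all $f$ in the ball and all $n\ge N$.

With $h=2^{-j}$, put

$$f_j=(1-\gamma\sqrt h)f_0+\gamma\sqrt h\,K_h.$$

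If $\gamma>0$ is small, then $f_j$ is in the ball for all large $j$. For $f_j$, the function $u$ is at most $\int f_j^2$, which is bounded in $j$. Also, $a(2^j)$ for $f_j$ tends to $\gamma^2\int_1^2e^{-s^2}ds>0$.

Take $n=A2^j$, with $A$ a sufficiently large fixed integer. By (5) and Theorem 1, $\mathbb P_{f_j}\{nH<A\}\to1$. Since $b_n\to\infty$, this is a contradiction.

(ii) Suppose that $g^*$ exists. The sets

$$F_N=\big\{f\in\mathcal D:\mathbb P_f\{g_n^*\ne f_{nH}\}\le1/2\text{ for all }n\ge N\big\}$$

are closed in $L_1$ and cover $\mathcal B$. They are contained in $\mathcal B$, by Theorem 2(ii) and the weak consistency of $g^*$.

For an integrable function $v$ with Fourier transform $\hat v$, put

$$\|v\|_*=\sup_{T>0}\Big(\int_T^{2T}|\hat v|^2\Big)^{1/2}.$$

The class $\mathcal B$ is complete under $\|\cdot\|_1+\|\cdot\|_*$. Indeed, a Cauchy sequence converges in $L_1$, so its characteristic functions converge uniformly. It then converges in $\|\cdot\|_*$, and this convergence preserves the property $a(T)\to0$. By Baire's theorem, some $F_N$ contains a ball of $\mathcal B$ for this metric, with center $f_0$.

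Let $q$ be the gamma density with shape $1/2$. For $q$, we have $a(T)\le\log2$ and $a(T)\to\log2$. The densities $K_s*q$ are in $\mathcal B$ and satisfy $\|K_s*q\|_*\le\|q\|_*$. Hence, for some $\epsilon>0$, the mixtures $(1-\epsilon)f_0+\epsilon K_s*q$ lie in the ball for all $s>0$.

Let $s\to0$. Since $F_N$ is closed in $L_1$, we get $(1-\epsilon)f_0+\epsilon q\in F_N\subseteq\mathcal B$. But for this density $a(T)\to\epsilon^2\log2>0$, a contradiction. □
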